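# How Fine Must a Dissection Be? Size Bounds for Checking and Filling in Layout Density Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Layout density control for chemical-mechanical polishing is usually carried out on a fixed $r$-dissection. This costs $r^2$ checks and $r^2$ fill variables per window-sized block, and controls floating windows to within $O(1/r)$. Error $\epsilon$ therefore costs $\epsilon^{-2}$. We ask whether this quadratic cost is necessary when fill amounts are continuous, and find a different answer at each stage.

(i) Suppose that $\delta^{-\alpha}$ optimally offset dissections are checked against a density interval of length $\delta\to0$ inside $[\frac14,\frac34]$, where $\alpha>1$ and $1/(\alpha-1)$ is not an integer. On layouts at least four windows wide, the worst floating variation is asymptotically an odd multiple of $\delta$, namely $(2\lceil 1/(\alpha-1)\rceil-1)\delta$.

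(ii) Attaching one random site to each tile gives a filling linear program of size $O(r^2)$ per block. With high probability its additive error in both density bounds, over all floating windows, is $r^{-3/2}$ up to logarithmic factors. Thus size $\tilde O(\epsilon^{-4/3})$ suffices. The exponent is optimal for methods that model each block separately: if keep-out regions are allowed, a block description that determines the optimal variation within $\epsilon$ in every surrounding layout needs $\Omega(\epsilon^{-4/3})$ bits.

(iii) The solution is converted into fill by independent programs of size $\tilde O(\epsilon^{-2})$, one per block. A method whose fill is a linear combination of patterns chosen independently of the surroundings needs $\Omega(\epsilon^{-2})$ patterns per block.

**Keywords:** Density control, metal fill, fixed dissection, floating windows, linear programming, jittered sampling, lower bounds

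## 1 Introduction

The dielectric thickness left by chemical-mechanical polishing depends on local feature density. Layouts are therefore filled so that all $w\times w$ windows have nearly the same density. Kahng, Robins, Singh and Zelikovsky [13] formulated this Filling Problem for all *floating* windows, and solved it by linear programming (LP) on a *fixed $r$-dissection*. Each window is cut into $r^2$ tiles, each tile receives one fill variable, and only windows aligned with the tiles are constrained. Their Theorem 2 bounds the resulting error on floating windows by about $1/r$.

Later work has addressed exact density analysis [20], faster filling algorithms [5] [11], hierarchical layouts [6], weighted windows [18], and the gap between fixed and floating windows [7]. As far as we know, the best published worst-case size for a filling LP with additive error $\epsilon$ on floating windows is still of order $\epsilon^{-2}$ per block. We make three observations.

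- The offsets of the checked dissections need not form a square grid.
- The LP of [13] knows how much free space a tile has, but not where that space lies.
- The program that couples the whole die need not be the one that places the fill.

These observations lead to the question of this paper: *at which stages of density control is the cost $\epsilon^{-2}$ really necessary?* We show that (i) pass/fail checking obeys an exact trade-off, in which fewer checks multiply the tolerance by 3, 5, 7, and so on; (ii) the amount of information about a block that filling requires has exponent $4/3$, and an LP of about this size exists; and (iii) the exponent 2 is unavoidable for fill assembled linearly from predetermined patterns.

Several of our tools come from other areas.

- Lemma 1 is a form of Smolyak's combination formula [10]. Dai and Prymak [8] use such formulas to control hyperbolic-cross trigonometric polynomials of level $H$ from $O(H^{1+\theta})$ points, losing a factor $O(1+1/\theta)$ in the plane. The lower bound of Kashin and Temlyakov (see [8] [14]) gives a factor of order $\theta^{-1/2}$. For window densities we determine the corresponding factor exactly.
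- One random point per tile is *jittered sampling* [2] [9]. Its classical discrepancy bounds treat one fixed weighting of the points, whereas an LP chooses the weights after seeing the points.
- Treating all weightings at once amounts to approximating a zonoid by a zonotope. Our use of support functions, stratified sampling and chaining follows that literature [3] [15] [16]. Its bounds either fix the dimension or have size at least $\epsilon^{-2}$ [17], so they do not give Theorem 5.
- The dyadic rounding in Lemma 6 is familiar from approximate range counting [19]. The counting argument in Theorem 9 follows the lower bounds for sketching graph cuts [1] [4].

### Notation and Problem Formulation

We scale lengths so that $w=1$, and use the following notation.

- The layout region is $[0,n)^2$, where $n\ge2$ is an integer. A *block* is one of its $n^2$ unit squares with integer corners.
- $f$ is the indicator function of the features, which form a finite union of rectangles.
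- $s$ is the *slack density*, with $0\le s\le 1-f$. It equals the maximum pattern density where fill is allowed, and vanishes in buffer zones and keep-out regions.
- A *fill* is a function $p$ with $0\le p\le s$. Both $s$ and $p$ are piecewise constant on finitely many rectangles.
- For a region $T$, $area(T)=\int_T f$ and $slack(T)=\int_T s$.
- $W(x,y)=[x,x+1)\times[y,y+1)$ is the window at *position* $(x,y)\in[0,n-1]^2$. Its density is $D(x,y)=\int_{W(x,y)}(f+p)$.
- The *variation* of a layout is $\max D-\min D$, and $OPT$ is its infimum over all fills.
- A *dissection* is the set of windows whose positions are congruent modulo $\mathbb Z^2$ to a given offset.

As in the LP of [13], fill amounts are continuous, and we impose no minimum feature size. The symbols $C,C_1,C_2$ denote absolute constants, and $\tilde O$ hides powers of $\log(n/\epsilon)$.

> **The Filling Problem with error $\epsilon$.** Given $f$, $s$ and bounds $L\le U$, either find a fill with all window densities in $[L-\epsilon,U+\epsilon]$, or report that no fill has all window densities in $[L,U]$.

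### Organization

Section 2 treats density checking. Section 3 develops the smaller LP. Section 4 proves the lower bounds for block descriptions and for filling patterns, and Section 5 lists open problems.

## 2 Density Checking with Few Dissections

In this section no fill is added, and $\delta=U-L$.

> **The Checking Problem.** Given $N$, $L$ and $U$, choose at most $N$ dissections so as to minimize the largest variation of a layout whose chosen windows all have density in $[L,U]$.

### 2.1 Sparse Dissections

Fix integers $m\ge1$ and $t\ge2$. For real $x$, write $x_i=\lfloor t^ix\rfloor/t^i$.

**Definition:** The *sparse $(m,t)$-dissection* consists of the windows with positions in the grids
$$\Gamma_i=t^{-i}\mathbb Z\times t^{-(m+1-i)}\mathbb Z,\qquad i=1,\dots,m.$$

It is a union of at most $mt^{m+1}$ dissections. For $m=1$ it is the fixed $t$-dissection. For any function $d$ on these positions, put
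$$\hat d(x,y)=\sum_{i=1}^{m}d(x_i,y_{m+1-i})-\sum_{i=1}^{m-1}d(x_i,y_{m-i}).\tag{1}$$

**Lemma 1** *For every layout, with or without fill, $|D(x,y)-\hat D(x,y)|\le 2mt^{-m}$ at every position.*

**Proof:** Moving a window by $h$ along one axis changes its density by at most $|h|$. Hence $D(x,y)$ is within $2t^{-m}$ of
$$D(x_m,y_m)=D(x_1,y_m)+\sum_{i=2}^m\big[D(x_i,y_m)-D(x_{i-1},y_m)\big].$$
For $0\le x-x'\le1$ and $0\le y-y'\le1$, the mixed difference $D(x,y)-D(x',y)-D(x,y')+D(x',y')$ adds the covered areas of two rectangles and subtracts those of two others. Each rectangle has area $(x-x')(y-y')$, so the mixed difference is at most $2(x-x')(y-y')$ in absolute value.

Replacing $y_m$ by $y_{m+1-i}$ in the $i$th bracket therefore changes it by at most $2t^{-(i-1)}t^{-(m+1-i)}=2t^{-m}$. These $m-1$ replacements produce (1). □

**Theorem 2** *If all windows of the sparse $(m,t)$-dissection have density in $[L,U]$, then every window has density between $L-(m-1)\delta-2mt^{-m}$ and $U+(m-1)\delta+2mt^{-m}$.*

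**Proof:** By (1), $mL-(m-1)U\le\hat D\le mU-(m-1)L$. Now apply Lemma 1. □

### 2.2 Optimality

The loss of $(m-1)\delta$ on each side might appear to be an artifact of (1). In fact, no placement of the checked windows avoids it, whether or not they form dissections.

**Theorem 3** *Let $n\ge4$, $m\ge2$ and $\frac14\le L<U\le\frac34$. Suppose that every block contains at most $N$ checked positions, where $N\ge1$ and*
$$(m-1)\,N\,(128m\delta)^{m/(m-1)}<1.\tag{2}$$
*Then there is a layout in which all checked windows have density in $[L,U]$, one window has density $U+(m-1)\delta$, and another has density $L-(m-1)\delta$.*

**Proof:** We stack $m$ bumps of different aspect ratios so that no checked position lies under two of them. Put
$$A=8m\delta,\qquad \Lambda=(16A)^{-1/(m-1)},\qquad a_i=4A\Lambda^{i-1},\qquad b_i=\tfrac14\Lambda^{-(i-1)}.$$
By (2), $\Lambda>1$. Thus the $a_i$ increase to $a_m=\frac14$, the $b_i$ decrease from $b_1=\frac14$, and $a_ib_i=A$. Let $\tau(u)=\max\{0,1-|u|\}$. For a center $(x^*,y^*)\in[\frac14,\frac34]^2$, define
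$$\varphi(x,y)=\delta\sum_{i=1}^m\tau\Big(\frac{x-x^*}{a_i}\Big)\,\tau\Big(\frac{y-y^*}{b_i}\Big).$$
This function vanishes outside $(0,1)^2$ and equals $m\delta$ at the center. Its mixed derivative $\sigma=\partial_x\partial_y\varphi$ satisfies $|\sigma|\le m\delta/A=\frac18$.

If two terms are positive at $(x,y)$, then $|x-x^*|<a_i$ and $|y-y^*|<b_{i+1}$ for some $i<m$. For a given $(x,y)$, this happens for a set of centers of area at most $4(m-1)A/\Lambda$. Condition (2) says that $N$ times this area is less than $\frac14$. So we can choose the center with $0\le\varphi\le\delta$ at all checked positions. In the same way, construct $\varphi'$ supported in $[2,3]\times[0,1]$.

Next we realize $\varphi$ by window integrals. Let $\rho_1(x,y)=\sum_{a,b\ge1}\sigma(x-a,y-b)$, summed over integers. The terms have disjoint supports up to boundaries, so $|\rho_1|\le\frac18$. The integral of the $(a,b)$ term over $W(x,y)$ is
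$$\varphi(x+1-a,y+1-b)-\varphi(x-a,y+1-b)-\varphi(x+1-a,y-b)+\varphi(x-a,y-b).$$
The sum of these integrals telescopes to $\varphi(x,y)$. Define $\rho_2$ from $\varphi'$ in the same way.

Let $\rho_0=L$ for $x<2$ and $\rho_0=U$ for $x\ge2$. Its window integrals lie in $[L,U]$, and they equal $L$ on the support of $\varphi$ and $U$ on that of $\varphi'$. The function $\rho=\rho_0+\rho_1-\rho_2$ takes values in $[0,1]$. Its integrals over checked windows lie in $[L,U]$, and at the two centers they equal $L+m\delta$ and $U-m\delta$.

Finally, cut the region along the lines through the sides of all checked windows and of these two windows. In each resulting rectangle, place one feature whose area is the integral of $\rho$ over that rectangle. This preserves all the densities in question. □

**Corollary 4** *Fix $n\ge4$ and $\alpha>1$ such that $1/(\alpha-1)$ is not an integer, and let $m=\lceil1/(\alpha-1)\rceil$. For $N=\lfloor\delta^{-\alpha}\rfloor$ and $\frac14\le L<U\le\frac34$, the optimum of the Checking Problem is $(2m-1+o(1))\delta$ as $\delta\to0$.*

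**Proof:** Take $t=\lfloor(N/m)^{1/(m+1)}\rfloor$ in Theorem 2. Since $\alpha>1+1/m$, we have $t^{-m}=o(\delta)$, which gives the upper bound. For $m\ge2$ we have $\alpha<m/(m-1)$, so (2) holds for small $\delta$. For $m=1$, apply the last step of the preceding proof to $\rho_0$ alone, using one window on each side of $x=2$. □

| Exponent $\alpha$ | $>2$ | $(\frac32,2)$ | $(\frac43,\frac32)$ | $(\frac54,\frac43)$ |
|---|---|---|---|---|
| Optimal variation, asymptotically | $\delta$ | $3\delta$ | $5\delta$ | $7\delta$ |

Table 1: Floating variation guaranteed by $\delta^{-\alpha}$ dissections. For $\alpha<2$, Theorem 2 of [13] gives only $O(\delta^{\alpha/2})$ with the same number of dissections.

## 3 Computing Fill Amounts with a Smaller Linear Program

Lemma 1 reduces the number of windows that must be examined, but not the number of fill variables. We now keep the variables of [13], one per tile, and obtain more accuracy from them.

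Let $t\ge2$ be a power of two, and put $r=t^2$ and $R=t^3=2^\ell$. Each block is divided into $r\times r$ *tiles* and into $R\times R$ *cells*. A tile thus contains $t\times t$ cells.

### 3.1 One Random Site per Tile

Independently for each tile $T$, choose one of its cells $e$ with probability $slack(e)/slack(T)$. If $slack(T)=0$, choose any cell of $T$. We call the chosen cell $\xi_T$ the *site* of $T$.

A *site fill* puts an amount $q_T\in[0,slack(T)]$ into $\xi_T$, for each $T$. This is usually far more than the cell can hold. Nevertheless, site fills and true fills have nearly the same possible effects on windows.

Consider one block, with local coordinates in $[0,1)^2$. The *profile* of a fill or site fill is the vector of its amounts in the boxes $[0,i/R)\times[0,j/R)$, for $1\le i,j\le R$.

**Theorem 5** *Let $0<\gamma<1$ and $\Delta=Cr^{-3/2}\big(\log^2r+\sqrt{\log(1/\gamma)}\big)$. For every slack density on the block, the following holds with probability at least $1-\gamma$. For every fill there is a site fill, and for every site fill there is a fill, such that the two profiles differ by at most $\Delta$ in each coordinate.*

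We prove this by assigning prices to the coordinates of the profile. Index the cells by $(a,b)$ with $0\le a,b<R$. For $\mu=(\mu_{ij})$ with $\sum|\mu_{ij}|\le1$, the resulting price of fill in cell $(a,b)$ is
$$G_\mu(a,b)=\sum_{i>a,\ j>b}\mu_{ij}.$$

A *strip* is a column or a row of tiles. The column containing the cells with $\kappa t\le a<(\kappa+1)t$ has *weight* $\sum|\mu_{ij}|$, summed over $\kappa t<i\le(\kappa+1)t$ and all $j$. Rows are treated symmetrically. Changing $a$ within a column changes $G_\mu$ by at most the column's weight, and likewise for rows.

Let $H_k$ be the set of strips of weight at least $2^{-k}$, and let $h_k=|H_k|$. The weights sum to at most 2, so
$$h_k\le2^{k+1},\qquad\sum_{k\ge0}h_k2^{-k}\le4.\tag{3}$$
Thus a price function can oscillate strongly inside only a few strips. The next lemma combines this fact with a count of the essentially different price functions.

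**Lemma 6** *For $0\le k\le\ell$, one can associate with each $\mu$ a function $G_k$ on the cells such that:*

*(a) $|G_\mu-G_k|\le3\cdot2^{-k}$ everywhere;*

*(b) $G_k$ is constant on each tile that lies in no strip of $H_k$; and*

*(c) as $\mu$ varies, the pair $(G_k,H_k)$ takes at most $\exp(C2^k\ell^3)$ values.*

**Proof:** Let $\eta=2^{-k}/\ell$. For each $a$, fix a partition $\mathcal D(a)$ of $\{a+1,\dots,R\}$ into at most $\ell$ dyadic intervals. Let $\mu^+$ and $\mu^-$ be the positive and negative parts of $\mu$. For a dyadic interval $I$, put
$$S_I^\pm(b)=\Big\lfloor\eta^{-1}\sum_{i\in I,\ j>b}\mu^\pm_{ij}\Big\rfloor,\qquad \tilde G(a,b)=\eta\sum_{I\in\mathcal D(a)}\big(S_I^+(b)-S_I^-(b)\big).$$
Then $|G_\mu-\tilde G|\le\ell\eta=2^{-k}$.

Let $\bar a=a$ if the tile column of $a$ belongs to $H_k$. Otherwise, let $\bar a$ be the first cell index in that column. Define $\bar b$ similarly, and set $G_k(a,b)=\tilde G(\bar a,\bar b)$. Each of the two substitutions changes $G_\mu$ by at most $2^{-k}$, which proves (a). Property (b) is immediate.

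Each $S_I^\pm$ is a nonincreasing integer function that vanishes at $b=R$, so it is determined by the locations of its unit drops. Every index $i$ lies in $\ell+1$ dyadic intervals. The total number of drops is therefore at most $(\ell+1)/\eta\le2^{k+1}\ell^2$. A drop is specified by a sign, an interval and a value of $b$, which gives at most $4R^2$ possibilities. Hence $\tilde G$ has at most $(4R^2+1)^{2^{k+1}\ell^2}$ possible values. By (3), $H_k$ has at most $(2r+1)^{2^{k+1}}$ possible values. This proves (c). □

**Proof of Theorem 5:** The profiles of fills form a compact convex set, as do the profiles of site fills. Write $G_+=\max\{G,0\}$. The maximum of the linear functional $\mu$ over the first set is $\sum_e slack(e)\,G_\mu(e)_+$. Over the second set it is $\sum_T slack(T)\,G_\mu(\xi_T)_+$. Their difference is, up to sign, $Y(G_\mu)$, where
$$Y(G)=\sum_T slack(T)\big(G(\xi_T)_+-\mathbf E\,G(\xi_T)_+\big).$$
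By the separation theorem, it suffices to show that $|Y(G_\mu)|\le\Delta$ for all $\mu$ with $\sum|\mu_{ij}|\le1$.

Put $G_{-1}=0$. For $0\le k\le\ell$, call $(G_{k-1},G_k,H_k)$ a *link* of level $k$. There are at most $\exp(C_12^k\ell^3)$ such links, and they do not depend on the sites. By Lemma 6(a) and $|G_\mu|\le1$, each link has $|G_k-G_{k-1}|\le9\cdot2^{-k}$.

For a fixed link, $Y(G_k)-Y(G_{k-1})$ is a sum of independent centered terms, one per tile. Each term ranges over an interval of length at most $18\cdot2^{-k}r^{-2}$. Since $H_{k-1}\subseteq H_k$, the term vanishes unless its tile lies in a strip of $H_k$. So at most $h_kr$ terms are nonzero.

Hoeffding's inequality [12] states that a sum of $\nu$ independent centered variables, each ranging over an interval of length $\theta$, exceeds $\theta\sqrt{\nu\lambda/2}$ in absolute value with probability at most $2e^{-\lambda}$. Take
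$$\lambda_k=C_12^k\ell^3+(k+2)\ln2+\ln(1/\gamma)\le C_22^k\ell^3+\ln(1/\gamma).$$
By the union bound, with probability at least $1-\gamma$ every link of every level satisfies
$$|Y(G_k)-Y(G_{k-1})|\le13\,r^{-3/2}\,2^{-k}\sqrt{h_k\lambda_k}.$$

On this event, fix any $\mu$. The total slack is at most 1, so Lemma 6(a) gives $|Y(G_\mu)-Y(G_\ell)|\le6/R=6r^{-3/2}$. Summing over the levels,
$$r^{3/2}|Y(G_\mu)|\le6+13\sqrt{C_2\ell^3}\sum_{k=0}^{\ell}\sqrt{h_k2^{-k}}+13\sqrt{\ln(1/\gamma)}\sum_{k=0}^{\ell}2^{-k}\sqrt{h_k}.$$
By (3) and the Cauchy–Schwarz inequality, the first sum is at most $2\sqrt{\ell+1}$. By (3), the second is less than 5. Since $\ell=\frac32\log_2r$, the theorem follows. □

### 3.2 The Linear Program

We use the sparse $(3,t)$-dissection. Its windows are unions of cells, and each of its three grids has $t^4=r^2$ positions per block. For such a position $z$, let
$$d(z)=area(W(z))+\sum_{T:\ \xi_T\subseteq W(z)}q_T.\tag{4}$$
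Formula (1) becomes
$$\hat d(x,y)=d(x_2,y_2)+\big[d(x_3,y_1)-d(x_2,y_1)\big]+\big[d(x_1,y_3)-d(x_1,y_2)\big].$$

We want $L\le\hat d\le U$ at every position. Written out directly, this takes about $r^3$ constraints per block. However, once $(x_2,y_2)$ is fixed, the first bracket depends only on $x_3$ and the second only on $y_3$. The brackets can therefore be bounded separately by auxiliary variables $u^\pm$ and $v^\pm$.

Let $LP(L,U)$ consist of (4) and the following constraints, for all tiles $T$ and positions $(x,y)$:
$$0\le q_T\le slack(T),\tag{5}$$
$$u^-(x_2,y_1)\le d(x_3,y_1)-d(x_2,y_1)\le u^+(x_2,y_1),\tag{6}$$
$$v^-(x_1,y_2)\le d(x_1,y_3)-d(x_1,y_2)\le v^+(x_1,y_2),\tag{7}$$
$$d(x_2,y_2)+u^-(x_2,y_1)+v^-(x_1,y_2)\ge L,\tag{8}$$
$$d(x_2,y_2)+u^+(x_2,y_1)+v^+(x_1,y_2)\le U.\tag{9}$$

These constraints imply $L\le\hat d\le U$. Conversely, if $L\le\hat d\le U$, then (6)–(9) hold when $u^\pm$ and $v^\pm$ are the extreme values of the brackets.

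The distinct constraints (6) are indexed by $\Gamma_3$, those in (7) by $\Gamma_1$, and those in (8) and (9) by $\Gamma_2$. So there are $O(n^2r^2)$ of them.

To keep (4) sparse, introduce for each grid the prefix sums of the site fill, that is, its amounts in $[0,x)\times[0,y)$ at the grid points. Each prefix sum equals a signed sum of three earlier ones plus the variables $q_T$ whose sites lie in one grid rectangle. Each $q_T$ occurs in one such equation per grid, and the sum in (4) is a signed sum of four prefix sums. The whole program then has $O(n^2r^2)$ variables, constraints and nonzero coefficients.

| Site Filling Algorithm |
|---|
| **Input:** features $f$, slack density $s$, bounds $L\le U$, parameter $r$ |
| **Output:** a fill, or a report of infeasibility |
| (1) Choose the sites as in Section 3.1 |
| (2) Solve $LP(L,U)$; if it is infeasible, report this and stop |
| (3) In each block separately, find amounts $p_e\in[0,slack(e)]$ for the cells that minimize the largest coordinate difference from the profile of $q$ |
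| (4) In each cell $e$ with positive slack, output $p=s\cdot p_e/slack(e)$ |

Figure 1: Filling with one site per tile. Step (3) is an LP of size $O(R^2)=O(r^3)$ for each block, again using prefix sums.

**Theorem 7** *Let $0<\gamma<1$ and $\epsilon=Cr^{-3/2}\big(\log^2r+\sqrt{\log(n/\gamma)}\big)$. With probability at least $1-\gamma$ over the sites, the following statements hold for all $L\le U$.*

*(a) If some fill has all window densities in $[L,U]$, then $LP(L-\epsilon,U+\epsilon)$ is feasible.*

*(b) Steps (3) and (4) of Figure 1 convert any solution of $LP(L,U)$ into a fill with all window densities in $[L-\epsilon,U+\epsilon]$.*

**Proof:** Apply Theorem 5 to every block with failure probability $\gamma/n^2$. Suppose that a fill $p$ and a site fill $q$ have profiles within $\Delta$ of each other in every block.

A window of the sparse dissection meets at most four blocks. Its intersection with each is a signed sum of at most four profile boxes. Hence $|D-d|\le16\Delta$ on the three grids, and $|\hat D-\hat d|\le80\Delta$ everywhere. By Lemma 1,
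$$|D(x,y)-\hat d(x,y)|\le80\Delta+6r^{-3/2}\le\epsilon$$
at every position.

For (a), Theorem 5 supplies such a $q$ for the given $p$. For (b), it supplies such a $p$ for the given $q$, and Step (3) finds one that is at least as close. □

Running Figure 1 with the bounds $L-\epsilon$ and $U+\epsilon$ thus solves the Filling Problem with error $2\epsilon$. One may also treat $L$ and $U$ as variables and minimize $U-L$. The optimum is then within $2\epsilon$ of $OPT$, and the output has variation at most $OPT+4\epsilon$.

For fixed $\gamma$ and a prescribed error $\epsilon\le\frac12$, the only program that couples different blocks has size
$$O\big(n^2\,\epsilon^{-4/3}\log^{8/3}(n/\epsilon)\big).$$
The $n^2$ placement programs are independent and have size $\tilde O(\epsilon^{-2})$ each.

## 4 Limits on Block Models and Filling Patterns

### 4.1 Periodic Surroundings

Our lower bounds use the surroundings of a block to demand a particular fill. Let $P\subseteq[0,1)^2$ be a finite union of rectangles. The *$P$-surroundings* have $n=2$, with the block under study in the upper right. The other three blocks contain copies of $P$ as features and have no slack.

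Divide the block into $K\times K$ equal squares. For sets $I$ of columns and $J$ of rows, let $\chi_I(x)$ and $\chi_J(y)$ be their indicator functions.

**Lemma 8** *Put a featureless block with fill $p$ into the $P$-surroundings. If $p=1_P$, the variation is zero. For every $p$, every $I$ and $J$, and every $0\le\theta\le2$, the variation is at least*
$$\frac1{2K+2}\int\big(\chi_I(x)+\chi_J(y)-\theta\big)(1_P-p).$$

**Proof:** If $p=1_P$, the layout is periodic and every window has density $|P|$. In general, therefore,
$$D(x,y)-D(0,0)=\int_{[0,x)\times[0,y)}(p-1_P).$$
So the variation bounds the absolute value of each such integral. The function $\chi_I$ is a signed sum of at most $K$ indicators of boxes $[0,i/K)\times[0,1)$, and similarly for $\chi_J$. The constant is $\theta$ times the indicator of the whole block. The coefficients have total absolute value at most $2K+2$. □

For example, let $P$ consist of the left halves of all tiles. The featureless blocks with $s=1_P$ and $s=1-1_P$ have the same area and slack in every tile. In the $P$-surroundings, the first has $OPT=0$. The second has $OPT\ge1/(8r+4)$, by Lemma 8 with $K=2r$, $I$ the columns of $P$, $J$ all rows, and $\theta=1$. Thus any method that sees only tile areas and slacks has error $\Omega(1/r)$.

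### 4.2 The Size of a Block Description

A hierarchical flow would store a description of each block and reuse it wherever the block is placed.

**Definition:** An *$\epsilon$-summary* assigns a bit string to the contents $(f,s)$ of a block, without reference to the other blocks. For every layout containing the block, the string, the block's location and the exact contents of the other blocks must determine $OPT$ to within $\epsilon$.

In particular, if a filling LP predicts $OPT$ within $\epsilon$ and derives its data block by block, then those data form an $\epsilon$-summary.

**Theorem 9** *As $\epsilon\to0$, there is an $\epsilon$-summary with $O(\epsilon^{-4/3}\log^{11/3}(1/\epsilon))$ bits per block. Every $\epsilon$-summary uses $\Omega(\epsilon^{-4/3})$ bits on some block.*

**Proof:** For the upper bound, Theorem 5 with $\gamma=\frac12$ shows that every block has a choice of sites with $\Delta=O(r^{-3/2}\log^2r)$. Store these sites, the tile slacks, and the feature areas in the rectangles of the three grids. Round all areas and slacks down to multiples of $r^{-4}$. This takes $O(r^2\log r)$ bits.

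Given the other blocks, choose such sites for them too, and minimize $U-L$ in the LP. Rounding changes the optimum by $O(r^{-2})$. By the proof of Theorem 7, the result is within $O(r^{-3/2}\log^2r)$ of $OPT$. Taking the least admissible $r$ that makes this at most $\epsilon$ gives the stated size.

For the lower bound, let $K$ be the largest integer with $K^{-3/2}>224\epsilon$. For each set $S$ of the $K^2$ squares, consider the featureless block with $s=1_S$. Greedy selection gives a family of at least $2^{0.18K^2}$ sets, any two of which differ in at least $K^2/4$ squares. This is the Gilbert–Varshamov bound, since the binary entropy of $\frac14$ is less than $0.82$. We show that two sets $S\ne S'$ in the family need different strings.

Let $E$ be the $K\times K$ matrix of $1_S-1_{S'}$, with $n_i$ nonzero entries for first index $i$. Choose independent random signs $b_j$, and put $X_i=\sum_jE_{ij}b_j$. Then $\mathbf EX_i^2=n_i$ and $\mathbf EX_i^4\le3n_i^2$. Hölder's inequality gives
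$$\mathbf E|X_i|\ge\sqrt{n_i/3}\ge n_i/\sqrt{3K}.$$
Hence there are signs $a_i,b_j$ with $\sum_{i,j}a_iE_{ij}b_j\ge K^{3/2}/(4\sqrt3)$.

These signs split $E$ into four submatrices. One of them, say $I\times J$, has an entry sum of absolute value at least $K^{3/2}/28$. Exchanging $S$ and $S'$ if necessary, we may assume that this sum is positive.

Let $P=S\cap(I\times J)$. In the $P$-surroundings, the block $S$ has $OPT=0$. The function $g=\chi_I+\chi_J-1$ equals 1 on $I\times J$ and is nonpositive elsewhere. So every fill $p\le1_{S'}$ satisfies
$$\int g\,(1_P-p)\ge K^{-2}\sum_{i\in I,\ j\in J}E_{ij}\ge K^{-1/2}/28.$$
By Lemma 8 and $2K+2\le4K$, the block $S'$ has $OPT\ge K^{-3/2}/112>2\epsilon$ in the same surroundings. No single answer is within $\epsilon$ of both values.

The strings of the family are therefore distinct, and one of them has $\Omega(K^2)=\Omega(\epsilon^{-4/3})$ bits. □

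The lower bound also applies to a randomized summary that, for each block, is correct in all surroundings with probability at least $\frac12$. Some setting of the random bits is then correct for half of the family, and the same count applies.

### 4.3 Predetermined Filling Patterns

It is natural to ask whether Step (3) of Figure 1 can be replaced by a fixed linear rule, in which each LP variable scales a pattern of its own. We show that this would forfeit the improvement. The patterns below may overlap, be disconnected, or take negative values.

**Theorem 10** *Let $V$ be a linear space of bounded measurable functions on a block, of dimension $M\ge1$. Let the block be featureless, with $s=1$. There are surroundings in which $OPT=0$, but every fill $p\in V$ has variation at least $1/(448\sqrt M)$.*

**Proof:** Let $K=\lceil\sqrt{2M}\rceil$, so that $2K+2\le7\sqrt M$. Choose independent random signs $a_i$ and $b_j$. Let $I=\{i:a_i=1\}$, $J=\{j:b_j=1\}$ and $P=I\times J$. If $e_{ij}$ is the indicator of square $(i,j)$, then
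$$1_P=\tfrac14\sum_{i,j}(1+a_i)(1+b_j)\,e_{ij}.$$

Let $\Pi$ be the orthogonal projection onto $V^\perp$ in $L_2$. The random variables $1$, $a_i$, $b_j$ and $a_ib_j$ are orthonormal, and so are the functions $Ke_{ij}$. Keeping only the terms in $a_ib_j$ and using Bessel's inequality,
$$\mathbf E\|\Pi1_P\|_2^2\ge\frac1{16}\sum_{i,j}\|\Pi e_{ij}\|_2^2\ge\frac{K^2-M}{16K^2}\ge\frac1{32}.$$
Fix signs for which $\|1_P-p\|_2^2\ge\frac1{32}$ for all $p\in V$, and use the $P$-surroundings. The fill $1_P$ shows that $OPT=0$.

The function $g=\chi_I+\chi_J-\frac32$ equals $\frac12$ on $P$ and is at most $-\frac12$ elsewhere. For $p\in V$ with $0\le p\le1$, it follows that
$$\int g\,(1_P-p)\ge\tfrac12\|1_P-p\|_1\ge\tfrac12\|1_P-p\|_2^2\ge\tfrac1{64}.$$
Lemma 8 completes the proof. □

The fixed $r$-dissection attains this order with the $M=r^2$ patterns $s\cdot1_T$. Indeed, spreading the fill of each tile in proportion to $s$ preserves all tile-aligned densities. By Lemma 1 with $m=1$, it then changes every other density by $O(1/r)$. The formulation of [13] is therefore optimal in order among methods with predetermined patterns.

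## 5 Conclusions and Future Directions

The fixed dissection uses one resolution for three tasks whose costs are different. Pass/fail checking follows the odd multiples of Table 1. Describing a block for filling has exponent $4/3$, and assembling fill from predetermined patterns has exponent 2.

Our bounds are asymptotic and concern continuous fill. We have not optimized the constants or run experiments, so we do not know at what value of $r$ the site LP becomes preferable in practice. Open problems include:

- closing the logarithmic gap in Theorem 9;
- deciding whether fewer bits suffice when a randomized summary need only succeed in each fixed surrounding layout separately, a case that our lower bound does not cover;
- choosing the sites deterministically in polynomial time, and replacing Step (3) of Figure 1 by a combinatorial algorithm; and
- finding the corresponding exponents for weighted windows [18].
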